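# On the distance to singularity of block-symmetric linearizations in orthogonal bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a regular matrix polynomial $P(\lambda)$, almost every pencil in the double ansatz space $\mathbb{DM}(P)$ is a strong linearization. We show that all of these pencils can nevertheless be exponentially close to singular pencils, and we determine the sharp rates. For every orthonormal basis on the real line and every degree $k\ge2$, we construct a scalar polynomial all of whose pencils in $\mathbb{DM}(P)$ have relative distance to singularity at most $(e^{4G/\pi}-o(1))^{-k}$. Here $G$ is Catalan's constant and $e^{4G/\pi}=3.2099\ldots$ This constant is optimal if the basis may depend on $k$. For orthonormal Jacobi bases and each fixed size $n$, we find the exact worst-case rate $\kappa_n^{-k}$ among polynomials whose smallest singular value is not exponentially small throughout $[-1,1]$, relative to their norm. One has $\kappa_1=10.30\ldots$, and $\kappa_n$ grows like $n^2$. In these extremal examples the distance of the anchor pencil to singularity is only polynomially small.

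## 1. Introduction

The vector spaces of linearizations introduced in [14] are a standard source of structured pencils for the polynomial eigenvalue problem. Faßbender and Saltenberger [10] developed their analogues $\mathbb M_1(P)$ and $\mathbb{DM}(P)$ for a polynomial $P(\lambda)=\sum_{i=0}^kP_i\phi_i(\lambda)$ in an orthogonal basis. They showed that the pencils in $\mathbb M_1(P)$ are the products $[\,v\otimes I_n\;\;B\,]F_\Phi^P(\lambda)$ with one anchor pencil $F_\Phi^P(\lambda)$. The block-symmetric ones form $\mathbb{DM}(P)$.

For this space there is a clean dichotomy. If $P(\lambda)$ is singular, no pencil in $\mathbb{DM}(P)$ is a linearization ([7, Thm. 6.1], [10, Thm. 7]; see also [8]). If $P(\lambda)$ is regular, almost every pencil is one, by the eigenvalue exclusion theorem [14, 15].

This paper asks how far the second statement can be made quantitative: if $P(\lambda)$ is far from singular, how far from singular is the *best* pencil in $\mathbb{DM}(P)$? We prove the following.

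1. In every orthonormal basis on the real line there are scalar polynomials for which all pencils in $\mathbb{DM}(P)$ are exponentially close to singular (Theorems 1 and 2). The optimal basis-independent constant is $e^{4G/\pi}$ (Theorem 6).
2. For measures on $[-1,1]$, a good ansatz vector can be built from weighted Fekete points (Theorem 3). For scalar polynomials it is optimal up to a polynomial in $k$ and in the maximum of the basis functions (Corollary 2).
3. For Jacobi bases, among others, and every fixed $n$, we obtain the exact worst-case exponential rate, provided that $P(\lambda)$ is not exponentially close to a singular matrix at every point of $[-1,1]$ (Theorem 5).

Earlier quantitative work has a different focus. Higham, Mackey and Tisseur [12] showed, in the monomial basis and under suitable scaling, that a given eigenvalue is nearly optimally conditioned in a suitable double ansatz pencil. Nakatsukasa, Noferini and Townsend [15] analyzed eigenvalue conditioning in the Chebyshev basis. Bueno, Pérez and Rogers [5] showed that two particular double ansatz pencils can have ill-conditioned eigenvectors. The constant $e^{4G/\pi}$ occurs in Beckermann's bound for the condition number of positive definite Hankel matrices [1]. That bound applies to *definite* Bézout matrices in the monomial basis, but the pencils in $\mathbb{DM}(P)$ are in general indefinite. To our knowledge, the behavior of the whole space studied here has not been determined before.

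We use the Bézoutian description of $\mathbb{DM}(P)$ from [15], and the inequalities of Kneser [13] and Boyd [3] for norms of factors of polynomials.

Section 2 fixes the notation. Section 3 contains the basic example, and Section 4 estimates it uniformly over all bases. Good ansatz vectors are constructed in Section 5 and shown to be optimal in the worst case in Section 6. Section 7 treats the monomial basis and the sharpness of $e^{4G/\pi}$. Section 8 concludes.

## 2. Preliminaries and Basic Notation

Throughout, $k\ge2$, $\Pi_d$ is the space of polynomials of degree at most $d$, and $\|\cdot\|$ is the Euclidean or spectral norm. The Chebyshev polynomials are denoted by $T_j$ and $U_j$, and $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$.

An *orthonormal basis* $\Phi=\{\phi_j\}$ is the sequence of orthonormal polynomials of a probability measure $\mu$ on $\mathbb R$ with infinite support and finite moments. It satisfies
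$$\alpha_j\phi_{j+1}(\lambda)=(\lambda-\beta_j)\phi_j(\lambda)-\alpha_{j-1}\phi_{j-1}(\lambda),\qquad\alpha_j>0 .$$
We put $\Phi_k=[\phi_{k-1}\;\cdots\;\phi_0]^T$ and identify a vector $v$ of length $k$ with the polynomial $v(z)=v^T\Phi_k(z)$. Matrix polynomials and ansatz vectors are real unless stated otherwise.

Let $P(\lambda)$ be $n\times n$ of degree $k$. The space $\mathbb M_1(P)$ consists of the $kn\times kn$ pencils with $\mathcal L(\lambda)(\Phi_k(\lambda)\otimes I_n)=v\otimes P(\lambda)$ for some $v$. The anchor pencil $F(\lambda)=F_\Phi^P(\lambda)=X_F\lambda+Y_F$ belongs to $v=e_1$. Its first block row is
$$\Big[\tfrac{\lambda-\beta_{k-1}}{\alpha_{k-1}}P_k+P_{k-1}\quad P_{k-2}-\tfrac{\alpha_{k-2}}{\alpha_{k-1}}P_k\quad P_{k-3}\;\cdots\;P_0\Big],$$
and its other block rows express the recurrence. In particular $X_F=\operatorname{diag}(\alpha_{k-1}^{-1}P_k,\,I_{(k-1)n})$. By [10, Thm. 1], the pencils in $\mathbb M_1(P)$ are exactly the products $WF(\lambda)$ with constant $W=[\,v\otimes I_n\;\;B\,]$.

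Each $v$ determines exactly one block-symmetric pencil $\mathcal L_v\in\mathbb M_1(P)$, and these pencils form $\mathbb{DM}(P)$. By [15, Lem. 4.8],
$$(\Phi_k(y)^T\otimes I_n)\,\mathcal L_v(\lambda)\,(\Phi_k(x)\otimes I_n)=\frac{w(x)P(y)-w(y)P(x)}{x-y},\qquad w(z)=(z-\lambda)v(z).\tag{1}$$
For $x=y$ the right-hand side is $w'(x)P(x)-w(x)P'(x)$. We also use (1) to define $\mathcal L_v$ when $\deg P<k$.

A pencil is singular if its determinant vanishes identically. For $\mathcal L(\lambda)=X\lambda+Y\ne0$ we set $\|\mathcal L\|=\max(\|X\|,\|Y\|)$. Its relative distance to singularity (cf. [6]) is
$$\delta(\mathcal L)=\min\{\|\mathcal E\|/\|\mathcal L\| : \mathcal E\text{ is a complex pencil and }\mathcal L+\mathcal E\text{ is singular}\}.$$
Clearly
$$\delta(\mathcal L)\ge\frac{\sigma_{\min}(\mathcal L(\lambda))}{2\|\mathcal L\|}\qquad\text{for }|\lambda|\le1.\tag{2}$$
The quantity we study is
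$$\Delta(P)=\sup\{\delta(\mathcal L_v): v\ne0\}.$$
It depends on the basis, and it is positive whenever $P(\lambda)$ is regular.

## 3. Double Ansatz Spaces of Nearly Singular Pencils

Let $x_1,\dots,x_k$ be distinct points. A *splitting* $\sigma=(a,b,S,S')$ consists of disjoint sets $S,S'\subset\{1,\dots,k\}$ of equal size and indices $a\in S$, $b\in S'$. We associate with it the number
$$\Gamma(\sigma)=\prod_{s\in S\setminus\{a\}}\frac{|x_s-x_b|}{|x_s-x_a|}\prod_{t\in S'\setminus\{b\}}\frac{|x_t-x_a|}{|x_t-x_b|}$$
and the polynomial
$$p_\sigma(\lambda)=\prod_{s\in S}(\lambda-x_s)^2\prod_{j\notin S\cup S'}(\lambda-x_j),$$
which has degree $k$. Let $\Gamma(x_1,\dots,x_k)$ be the maximum of $\Gamma(\sigma)$ over all splittings.

**Theorem 1.** *Let $\Phi$ be an orthonormal basis, and let $\sigma$ be a splitting of the zeros $x_1,\dots,x_k$ of $\phi_k$. For every $X\lambda+Y\in\mathbb{DM}(p_\sigma)$ there are real symmetric matrices $E_1,E_0$ of rank at most two with*
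$$\|E_1\|\le\|X\|/\Gamma(\sigma),\qquad\|E_0\|\le\|Y\|/\Gamma(\sigma),$$
*such that $(X+E_1)\lambda+(Y+E_0)$ is singular. In particular, $\Delta(p_\sigma)\le1/\Gamma(\sigma)$.*

*Proof.* By the Christoffel–Darboux formula, the matrix $Q$ with columns $c_j\Phi_k(x_j)$, $c_j=\|\Phi_k(x_j)\|^{-1}$, is orthogonal. Put $\widetilde{\mathcal L}(\lambda)=Q^T\mathcal L_v(\lambda)Q$ and let $s\in S$. Since $x_s$ is a double zero of $p_\sigma$, (1) gives $\widetilde{\mathcal L}_{ss}=0$ and
$$\widetilde{\mathcal L}_{sj}(\lambda)=c_s(x_s-\lambda)v(x_s)\cdot\frac1{x_s-x_j}\cdot c_jp_\sigma(x_j)\qquad(j\ne s).$$
This vanishes unless $j\in S'$. Hence the rows indexed by $S$ are zero outside the columns indexed by $S'$. In those columns they form $D_1(\lambda)CD_2$, where $D_1(\lambda)$ and $D_2$ are diagonal and
$$C=\big[(x_s-x_t)^{-1}\big]_{s\in S,\,t\in S'}$$
is a square Cauchy matrix. Notice that $C$ depends neither on $v$ nor on $\lambda$.

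Apply Cauchy's determinant formula to $C$ and to the minor obtained by deleting row $a$ and column $b$. This yields $|C_{ab}(C^{-1})_{ba}|=\Gamma(\sigma)$. Let $\eta=(C_{ab}(C^{-1})_{ba})^{-1}$. Multiplying the single entry $C_{ab}$ by $1-\eta$ multiplies $\det C$ by $1-\eta C_{ab}(C^{-1})_{ba}=0$. Thus the rows indexed by $S$ of
$$\widetilde{\mathcal L}(\lambda)-\eta\,\widetilde{\mathcal L}_{ab}(\lambda)\,(e_ae_b^T+e_be_a^T)$$
are linearly dependent for every $\lambda$. The two coefficients of $\widetilde{\mathcal L}_{ab}(\lambda)$ are bounded by $\|X\|$ and $\|Y\|$. Transforming back with $Q$ finishes the proof. ∎

The same bound holds for every $P=\operatorname{diag}(p_\sigma,R)$ of degree $k$, because $\mathcal L_v$ is then a direct sum up to a permutation. In particular, it holds for symmetric polynomials of every size. In contrast, $\mathbb M_1(p_\sigma)$ contains the monic pencil $X_F^{-1}F(\lambda)$, which no perturbation with $\|E_1\|<1$ makes singular.

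**Corollary 1.** *In every orthonormal basis there is a scalar polynomial $p$ of degree $k$ with $\Delta(p)\le2^{-(k-3)/3}$.*

*Proof.* Four distinct real points can be divided into two pairs in three ways. Each way gives a product of two distances, and the largest of the three products is the sum of the other two. The absolute logarithms of their three pairwise ratios therefore add up to at least $2\log2$.

Order the nodes uniformly at random. Let the first two indices be $a$ and $b$, and group the following ones into $\lfloor(k-2)/2\rfloor$ pairs. From each pair put one index $s$ into $S$ and the other index $t$ into $S'$, in such a way that
$$\frac{|x_s-x_b|\,|x_t-x_a|}{|x_s-x_a|\,|x_t-x_b|}\ge1.$$
By the first paragraph, the expected logarithm of this quotient is at least $\frac23\log2$. Hence some splitting has $\log\Gamma(\sigma)\ge\frac{k-3}{3}\log2$, and Theorem 1 applies. ∎

**Example 1.** Take the orthonormal Chebyshev basis, $k=2m$, and $x_j=\cos\frac{(2j-1)\pi}{2k}$. Let $S$ and $S'$ index the positive and the negative nodes, and let $a=1$, $b=k$. Since $\frac{x_1+x_j}{x_1-x_j}=\cot\frac{j\pi}{2k}\cot\frac{(j-1)\pi}{2k}$, we obtain
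$$\Gamma(\sigma)=\tan^2\frac{\pi}{2k}\,\prod_{j=1}^{m}\cot^4\frac{j\pi}{2k}=\big(e^{8G/\pi}+o(1)\big)^k.$$
For $k=22$ this is about $1.2\cdot10^{16}>2^{53}$. So every pencil in $\mathbb{DM}(p)$ for $p(\lambda)=\prod_{x_j>0}(\lambda-x_j)^2$ is singular to within the unit roundoff of double precision. Using the unnormalized basis $\{T_j\}$ changes $\delta$ by a factor of at most $2$.

## 4. A Bound for All Orthonormal Bases

We now replace the constant $2^{1/3}$ in Corollary 1 by the optimal one. The proof averages over a cyclic family of splittings and passes to a limit, which is an integral of the type Douglas used for Plateau's problem [9].

**Proposition 1.** *With the infimum taken over all $k$-tuples of distinct real points,*
$$\liminf_{k\to\infty}\frac1k\inf\log\Gamma(x_1,\dots,x_k)\ge\frac{4G}{\pi}.$$

*Proof.* We may assume that the lower limit, say $\ell$, is finite. Choose configurations, for a sequence of values of $k$, along which it is attained.

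*Step 1: normalization.* Each $\Gamma(\sigma)$ is a product of moduli of cross-ratios, so it is invariant under Möbius transformations. We may therefore assume that $x_j=e^{it_j}$, with $t_j$ increasing, $t_{j+k}=t_j+2\pi$, and
$$t_0=0,\qquad t_{\lfloor k/3\rfloor}=2\pi/3,\qquad t_{\lfloor2k/3\rfloor}=4\pi/3.$$
Put $\psi_k(t)=2\pi j/k$ for $t_j\le t<t_{j+1}$. By Helly's theorem, a subsequence converges pointwise to a nondecreasing function $\psi$. It satisfies $\psi(t+2\pi)=\psi(t)+2\pi$ and fixes the multiples of $2\pi/3$.

*Step 2: averaging.* Let $d\omega=|e^{is}-e^{it}|^{-2}\,ds\,dt$ on the torus, and let $[z,z')$ denote a counterclockwise arc. For $z_1,\dots,z_4$ in counterclockwise order, integration gives
$$\omega\big([z_1,z_2)\times[z_3,z_4)\big)=\log\frac{|z_1-z_3|\,|z_2-z_4|}{|z_2-z_3|\,|z_1-z_4|}.$$
Let $r=\lfloor(k-2)/4\rfloor$. For each $a$ modulo $k$, consider the splitting $\sigma_a$ with
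$$b=a+\lfloor k/2\rfloor,\qquad S=\{a-r,\dots,a+r\},\qquad S'=\{b-r,\dots,b+r\}.$$
Pairing $a+d$ with $b-d$, and $a-d$ with $b+d$, we find
$$\log\Gamma(\sigma_a)=\sum_{d=1}^r\Big(\omega\big([x_{a+d},x_{b-d})\times[x_b,x_a)\big)+\omega\big([x_{b+d},x_{a-d})\times[x_a,x_b)\big)\Big).$$
Averaging over $a$ gives $\frac1k\log\Gamma(x_1,\dots,x_k)\ge\int c_k\,d\omega$, where $k^2c_k(s,t)$ is the number of these $2kr$ boxes that contain $(e^{is},e^{it})$.

Write $\xi=2\pi a/k$ and $\tau=2\pi d/k$. Up to errors $O(1/k)$ in the endpoints, the first box contains the point if and only if, modulo $2\pi$,
$$\psi_k(s)\in[\xi+\tau,\;\xi+\pi-\tau],\qquad\psi_k(t)\in[\xi+\pi,\;\xi+2\pi].$$
The set of such $(\xi,\tau)\in[0,2\pi)\times(0,\pi/2)$ has area $c(\psi_k(s)-\psi_k(t))$. Here $c$ is the even $2\pi$-periodic function with
$$c(\theta)=\int_0^\theta\min(y,\pi-y)\,dy\qquad(0\le\theta\le\pi),$$
as one sees by substituting $y=\psi_k(s)-\xi$. The second family of boxes gives the same area, by the shift $\xi\mapsto\xi+\pi$. Counting lattice points, we obtain $c_k(s,t)\to c(\psi(s)-\psi(t))/(2\pi^2)$. Fatou's lemma yields
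$$\ell\ge I:=\frac1{2\pi^2}\int c(\psi(s)-\psi(t))\,d\omega .$$

By the normalization, any jump of $\psi$ has size at most $4\pi/3$. A jump at $t_*$ would thus keep the integrand bounded away from zero for $s<t_*<t$ near $t_*$, and this region has infinite measure. Hence $\psi$ is continuous.

*Step 3: Fourier expansion.* Put $u=e^{i\psi}$. Since $c(\theta)$ is comparable to $|e^{i\theta}-1|^2$, the integrals
$$E_j:=\frac1{4\pi^2}\int|u^j(s)-u^j(t)|^2\,d\omega=\sum_{l\in\mathbb Z}|l|\,|\widehat{u^j}(l)|^2\qquad(j\ge1)$$
are finite. Let $\chi(j)=(-1)^{(j-1)/2}$ for odd $j$. Integrating the Fourier series of the square wave $c''$ twice gives
$$c(\theta)=\frac2\pi\sum_{j\text{ odd}}\frac{\chi(j)}{j^3}\,|e^{ij\theta}-1|^2 .$$
The partial sums of the square wave are uniformly bounded. So the partial sums of this series are bounded by a constant multiple of $|e^{i\theta}-1|^2$, and dominated convergence gives
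$$I=\frac4\pi\sum_{j\text{ odd}}\frac{\chi(j)E_j}{j^3}.$$

The function $g=u^j$ is continuous and of bounded variation, and the Fejér means of $\bar g$ converge uniformly. This gives the degree formula (cf. [4])
$$\sum_l l\,|\hat g(l)|^2=\frac1{2\pi i}\int\bar g\,dg=j .$$
Thus $E_j=j+2h_j^2$ with $h_j^2=\sum_{l<0}|l|\,|\widehat{u^j}(l)|^2$, and
$$I=\frac{4G}{\pi}+\frac8\pi\sum_{j\text{ odd}}\frac{\chi(j)h_j^2}{j^3}.\tag{3}$$

*Step 4: the last sum is nonnegative.* Let $\mathcal P_+$ and $\mathcal P_-$ be the projections of $L^2$ onto the nonnegative and the negative frequencies. Then $h_j$ is the Hilbert–Schmidt norm of the Hankel operator $\mathcal P_-u^j\mathcal P_+$. From
$$\mathcal P_-u^{j+1}\mathcal P_+=(\mathcal P_-u^j\mathcal P_+)\,u\mathcal P_++\mathcal P_-u^j\,(\mathcal P_-u\mathcal P_+)$$
and $|u|=1$ we get $h_{j+1}\le h_j+h_1$. In particular, $h_1^2-h_3^2/27\ge\frac23h_1^2$. For $j=5,9,13,\dots$ the Cauchy–Schwarz inequality gives
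$$\frac{h_{j+2}^2}{(j+2)^3}\le\frac{(h_j+2h_1)^2}{(j+2)^3}\le\frac{h_j^2}{j^3}+\frac{4h_1^2}{(j+2)^3-j^3}\le\frac{h_j^2}{j^3}+\frac{2h_1^2}{3(j+1)^2}.$$
So the sum in (3) is at least $\frac23h_1^2\big(1-\sum_{i\ge1}(4i+2)^{-2}\big)\ge0$. ∎

Together with Theorem 1 this proves the following.

**Theorem 2 (Universal Bound).** *There is a sequence $\eta_k\to0$ with the following property. For every orthonormal basis and every $k\ge2$, there is a real scalar polynomial $p$ of degree $k$ with*
$$\Delta(p)\le e^{-(4G/\pi-\eta_k)k}.$$

## 5. A Quantitative Eigenvalue Exclusion Theorem

We turn to the construction of good pencils, in two settings.

- **(I)** $\Omega=[-1,1]$, and $\mu$ is supported in $\Omega$.
- **(C)** $\Omega$ is the unit circle with normalized arc length $\mu$, and $\phi_j(\lambda)=\lambda^j$. Here coefficients and ansatz vectors may be complex.

We write $\|R\|_\Omega=\max_{z\in\Omega}\|R(z)\|$ and define
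$$\nu=\nu_k=\max_{z\in\Omega}\sum_{j=0}^k|\phi_j(z)|^2,\qquad\rho(P)=\frac{\max_{z\in\Omega}\sigma_{\min}(P(z))}{\|P\|_\Omega}.$$
In setting (C), $\nu=k+1$. For Jacobi measures, $\nu$ grows polynomially in $k$ [17, Sec. 7.32]. No perturbation of norm less than $\rho(P)\|P\|_\Omega$ makes $P(\lambda)$ singular, and $\rho(p)=1$ for every nonzero scalar polynomial.

For a scalar polynomial $f\ne0$ we define the *factor constant*
$$K(f)=\max_{0\ne q\in\Pi_{k-1}}\frac{\|f\|_\Omega\,\|q\|_\Omega}{\|fq\|_\Omega}.$$

By the inequalities of Markov and Bernstein, every scalar or matrix polynomial $R$ of degree at most $d$ satisfies
$$\|R(x)-R(y)\|\le d^2\,|x-y|\,\|R\|_\Omega\qquad(x,y\in\Omega).\tag{4}$$
By orthonormality, every $kn\times kn$ matrix $A$ satisfies
$$\|A\|\le\max_{x,y\in\Omega}\|(\Phi_k(y)^T\otimes I_n)A(\Phi_k(x)\otimes I_n)\|\le\nu\|A\|.$$
Combining these facts with (1) gives
$$\frac{\|v\|_\Omega\|P\|_\Omega}{2\nu}\le\|\mathcal L_v\|\le2k^2\|v\|_\Omega\|P\|_\Omega.\tag{5}$$
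For the left inequality, note that (1) equals $v(y)P(x)$ when $\lambda=x$.

Suppose that $w(z)=(z-\lambda)v(z)$ has $k$ distinct roots $z_1,\dots,z_k\in\mathbb C$, none of which is an eigenvalue of $P$. Let $V=[\Phi_k(z_1)\,\cdots\,\Phi_k(z_k)]$. By (1),
$$(V^T\otimes I_n)\mathcal L_v(\lambda)(V\otimes I_n)=\operatorname{diag}\big(w'(z_j)P(z_j)\big).$$
This is the classical Vandermonde reduction of a Bézoutian [11]; see also [8]. It follows that
$$\mathcal L_v(\lambda)^{-1}=\sum_{j=1}^k\Phi_k(z_j)\Phi_k(z_j)^T\otimes\frac{P(z_j)^{-1}}{w'(z_j)}.\tag{6}$$

**Theorem 3 (Quantitative Eigenvalue Exclusion).** *In setting (I) or (C), let $P(\lambda)$ be a regular $n\times n$ matrix polynomial of degree at most $k$. There is an ansatz polynomial $v$ with $k-1$ distinct roots in $\Omega$ such that*
$$\delta(\mathcal L_v)\ge\frac{\rho(P)^n}{4k^3\nu\,K(\det P)}.$$

*Proof.* Let $f=\det P$. Choose weighted Fekete points (cf. [16]), that is, points $z_1,\dots,z_k\in\Omega$ maximizing
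$$\prod_j|f(z_j)|\prod_{i<j}|z_i-z_j|.$$
The maximum is positive. Let $w(z)=\prod_j(z-z_j)$, and let $\ell_j(z)=w(z)/((z-z_j)w'(z_j))$ be the Lagrange polynomials. Replacing $z_j$ by another point of $\Omega$ cannot increase the product, so $\|f\ell_j\|_\Omega=|f(z_j)|$. Hence
$$\|\ell_j\|_\Omega\le K(f)\,|f(z_j)|/\|f\|_\Omega .$$

Among the polynomials $w(z)/(z-z_j)$, let $v(z)=w(z)/(z-\lambda)$ be one of least norm. In setting (I) it is real. For every $j$,
$$\|v\|_\Omega\le|w'(z_j)|\,\|\ell_j\|_\Omega\le K(f)\,|w'(z_j)f(z_j)|/\|f\|_\Omega .$$
Since $\|P(z_j)^{-1}\|\le\|P\|_\Omega^{n-1}/|f(z_j)|$, formula (6) gives
$$\|\mathcal L_v(\lambda)^{-1}\|\le\frac{k\nu\,K(f)\,\|P\|_\Omega^{n-1}}{\|f\|_\Omega\|v\|_\Omega}.$$
The claim follows from (2), (5) and $\|f\|_\Omega\ge\rho(P)^n\|P\|_\Omega^n$. ∎

## 6. The Exact Rate on an Interval

In this section we work in setting (I). We write $A\lesssim B$ if $A\le C(kn\nu)^CB$ with an absolute constant $C$. First we show that the anchor pencil is about as far from singular as $\rho(P)$ indicates.

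**Proposition 2.** *Let $\|P\|_\Omega=1$. Then $\|F\|\lesssim1$, and $\|F(\lambda)^{-1}\|\lesssim\|P(\lambda)^{-1}\|$ for every $\lambda\in\Omega$ at which $P(\lambda)$ is nonsingular. In particular, $\delta(F)\gtrsim\rho(P)$.*

*Proof.* We have $\|P_j\|=\|\int P\phi_j\,d\mu\|\le1$ and $\alpha_j,|\beta_j|\le1$. Let $\gamma_j$ be the leading coefficient of $\phi_j$. The extremal property of $T_k$ gives $\gamma_k\le2^{k-1}\sqrt\nu$. Since $1/\gamma_{k-1}$ is the least $L^2(\mu)$ norm of a monic polynomial of degree $k-1$, we also have $1/\gamma_{k-1}\le2^{2-k}$. Thus $\alpha_{k-1}^{-1}=\gamma_k/\gamma_{k-1}\le2\sqrt\nu$, and $\|F\|\lesssim1$.

Let $u^TF(\lambda)=g^T$, where $u$ has the blocks $u_1,\dots,u_k$. Define the row polynomials
$$g(x)=g^T(\Phi_k(x)\otimes I_n),\qquad h(x)=u^TX_F(\Phi_k(x)\otimes I_n).$$
Since $F(x)=F(\lambda)+(x-\lambda)X_F$, the ansatz equation gives
$$u_1^TP(x)=g(x)+(x-\lambda)h(x).$$
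Setting $x=\lambda$ shows $\|u_1\|\le\sqrt\nu\,\|P(\lambda)^{-1}\|\,\|g\|$. By (4),
$$\|h\|_\Omega\le k^2(\|u_1\|+\sqrt\nu\,\|g\|)\lesssim\|P(\lambda)^{-1}\|\,\|g\|.$$
The blocks $u_2,\dots,u_k$ are coefficients of $h$ in the orthonormal basis. Hence $\|u\|\lesssim\|P(\lambda)^{-1}\|\,\|g\|$. The last assertion follows from (2). ∎

The next theorem shows that the factor constant in Theorem 3 cannot be avoided, whatever the determinant is.

**Theorem 4.** *Let $f$ be a real polynomial of degree $kn$. There is a real $n\times n$ matrix polynomial $P(\lambda)$ of degree $k$, whose determinant is a nonzero constant multiple of $f$, such that the following statements hold:*

1. *$\|P\|_\Omega=1$, $\rho(P)\gtrsim1$ and $\delta(F)\gtrsim1$.*
2. *Every nonzero pencil $\mathcal L(\lambda)=WF(\lambda)\in\mathbb{DM}(P)$ satisfies*
$$\delta(\mathcal L)\lesssim\frac1{K(f)}\qquad\text{and}\qquad\frac{\sigma_{\min}(W)}{\|W\|}\lesssim\frac1{K(f)}.$$

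*Proof.* Normalize $\|f\|_\Omega=1$ and fix $\lambda\in\Omega$ with $|f(\lambda)|=1$.

*The construction.* Let $d\in\{k,2k-1\}$. With $U_{-1}=0$ we have
$$T_{a+ik}=T_a\,U_i(T_k)-T_{|k-a|}\,U_{i-1}(T_k)\qquad(0\le a\le d,\;\;0\le i\le n-1).$$
The Chebyshev coefficients of a polynomial $R$ are bounded by $2\|R\|_\Omega$. So every $R\in\Pi_{(n-1)k+d}$ has an expansion
$$R=\sum_{i=0}^{n-1}r_i\,U_i(T_k),\qquad r_i\in\Pi_d,\quad\|r_i\|_\Omega\lesssim\|R\|_\Omega.\tag{7}$$
Apply this with $d=k$ to write $f=\sum_if_iU_i(T_k)$ with real $f_i$, and put
$$\widehat P=\begin{bmatrix}f_{n-1}&f_{n-2}&f_{n-3}&\cdots&f_0\\-1&2T_k&-1\\&\ddots&\ddots&\ddots\\&&-1&2T_k&-1\\&&&-1&2T_k\end{bmatrix}.$$
For $n=1$ this means $\widehat P=f$. The vector $\mathbf U=[U_{n-1}(T_k)\,\cdots\,U_0(T_k)]^T$ satisfies $\widehat P\,\mathbf U=fe_1$. Cramer's rule for its last entry gives $\det\widehat P=f$, so $\widehat P$ has degree exactly $k$.

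Let $c=\|\widehat P\|_\Omega$ and $P=\widehat P/c$. Then $1\le c\lesssim1$ and
$$P(z)^{-1}e_1=c\,\mathbf U(z)/f(z).\tag{8}$$

*Statement 1.* Consider $\widehat P(\lambda)y=b$ with $y=[y_{n-1}\,\cdots\,y_0]^T$. The last $n-1$ equations form an inhomogeneous Chebyshev recurrence at the point $T_k(\lambda)\in[-1,1]$, where $|U_i|\le i+1$. Therefore $y=y_0\mathbf U(\lambda)+\tilde y$ with $\|\tilde y\|\lesssim\|b\|$. The first equation then gives $|y_0|=|y_0f(\lambda)|\lesssim\|b\|$. Thus $\|P(\lambda)^{-1}\|\lesssim1$. Proposition 2 yields statement 1 and also $\|F(\lambda)^{-1}\|\lesssim1$.

*Statement 2.* We claim that every $v\neq0$ satisfies
$$\sigma_{\min}(\mathcal L_v(\lambda))\lesssim\|v\|_\Omega/K(f).\tag{9}$$
By continuity it suffices to treat the dense set of $v$ for which (6) applies. Let $M=\|\mathcal L_v(\lambda)^{-1}\|$ and define
$$\Theta(R)=\sum_{j=1}^k\frac{R(z_j)}{w'(z_j)}\,P(z_j)^{-1}\qquad(R\in\Pi_{2k-2}).$$
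For $g,h\in\Pi_{k-1}$, formula (6) gives $\Theta(gh)=(g^T\otimes I_n)\mathcal L_v(\lambda)^{-1}(h\otimes I_n)$. Hence $\|\Theta(gh)\|\le M\|g\|_\Omega\|h\|_\Omega$. For $l\le2k-2$ we have $T_l=2T_aT_b-T_{a-b}T_0$ with $a=\lceil l/2\rceil$ and $b=\lfloor l/2\rfloor$. So $\|\Theta(T_l)\|\le3M$, and therefore
$$\|\Theta(R)\|\lesssim M\|R\|_\Omega\qquad(R\in\Pi_{2k-2}).$$

Now let $q\in\Pi_{k-1}$, and write $fq=\sum_ir_iU_i(T_k)$ as in (7) with $d=2k-1$. For fixed $x\in\Omega$ put
$$R_i(z)=\frac{r_i(z)w(x)-r_i(x)w(z)}{x-z}\in\Pi_{2k-2}.$$
By (4), $\|R_i\|_\Omega\lesssim\|fq\|_\Omega\|v\|_\Omega$. Moreover $R_i(z_j)=r_i(z_j)w'(z_j)\ell_j(x)$, where the $\ell_j$ are the Lagrange polynomials of the roots of $w$. Using (8), we obtain
$$\sum_{i=0}^{n-1}e_{n-i}^T\,\Theta(R_i)\,e_1=c\sum_{j=1}^k\ell_j(x)\,\frac{\sum_ir_i(z_j)U_i(T_k(z_j))}{f(z_j)}=c\sum_{j=1}^k\ell_j(x)q(z_j)=c\,q(x).$$
Hence $\|q\|_\Omega\lesssim M\|fq\|_\Omega\|v\|_\Omega$ for all $q$, which is (9).

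Since $W=\mathcal L(\lambda)F(\lambda)^{-1}$, (9) and (5) give $\sigma_{\min}(W)\lesssim\|\mathcal L\|/K(f)$. Let $W'$ be a singular matrix nearest to $W$. Then $W'F$ is a singular pencil at distance at most $\sigma_{\min}(W)\|F\|$ from $\mathcal L$. Also $\|\mathcal L\|\le\|W\|\,\|F\|$. As $\|F\|\lesssim1$, both inequalities follow. ∎

The second inequality concerns the linearization condition $\operatorname{rank}[\,v\otimes I_n\;\;B\,]=kn$ of [10]. When $K(f)$ is large, this condition nearly fails on all of $\mathbb{DM}(P)$.

For $n=1$, Theorems 3 and 4 determine $\Delta$ for every individual polynomial.

**Corollary 2.** *In setting (I), every real scalar polynomial $p$ of degree $k$ satisfies $1/K(p)\lesssim\Delta(p)\lesssim1/K(p)$.*

It remains to maximize the factor constant. Kneser's inequality [13] (see also [2]) states that for $f\in\Pi_d$, $q\in\Pi_e$ and $N=d+e$,
$$\|f\|_\Omega\|q\|_\Omega\le\tfrac12\,C_{N,d}\,C_{N,e}\,\|fq\|_\Omega,\qquad C_{N,d}=2^d\prod_{j=1}^d\Big(1+\cos\frac{(2j-1)\pi}{2N}\Big).\tag{10}$$
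Equality holds when $fq=T_N$ and $f$ has the $d$ zeros of $T_N$ nearest to $-1$. Define
$$\kappa_n=\exp\Big(2\int_0^1\log\cot\frac{\pi s}{2n+2}\,ds\Big).$$
Then $\kappa_1=e^{8G/\pi}=10.30\ldots$, $\kappa_2\approx25.3$, $\kappa_3\approx46.3$, and $\kappa_n\sim(2en/\pi)^2$ as $n\to\infty$.

**Theorem 5 (Exact Rate).** *Let $\mu$ be a measure on $[-1,1]$ with $\nu_k^{1/k}\to1$, for instance a Jacobi measure, and fix $n\ge1$. Consider sequences of real $n\times n$ matrix polynomials $P^{(k)}$ of degree $k$. Then the following statements hold:*

1. *If $\rho(P^{(k)})^{1/k}\to1$, then $\liminf_k\Delta(P^{(k)})^{1/k}\ge1/\kappa_n$.*
2. *There is a sequence with $\|P^{(k)}\|_\Omega=1$, $\rho(P^{(k)})\gtrsim1$ and $\delta(F_\Phi^{P^{(k)}})\gtrsim1$ for which $\Delta(P^{(k)})^{1/k}\to1/\kappa_n$.*

*Proof.* By (10), the maximum of $K(f)$ over $\Pi_{kn}$ is
$$K_{k,n}=\tfrac12\,C_{N,kn}\,C_{N,k-1},\qquad N=kn+k-1.$$
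It is attained by a real $f$ of degree $kn$. Let $J(\theta)=\int_0^\theta\log(2\cos\frac{\pi t}2)\,dt$. Since
$$\log C_{N,d}=2\sum_{j=1}^d\log\Big(2\cos\frac{(2j-1)\pi}{4N}\Big)$$
is a multiple of a Riemann sum, we get
$$\frac1k\log K_{k,n}\to2(n+1)\Big(J\big(\tfrac1{n+1}\big)+J\big(\tfrac n{n+1}\big)\Big).$$
From $J(1)=0$ we obtain $J(1-\theta)=-\int_0^\theta\log(2\sin\frac{\pi t}2)\,dt$, so this limit equals $\log\kappa_n$.

Statement 1 now follows from Theorem 3. Statement 2 follows from Theorem 4, applied to the extremal $f$, together with statement 1. ∎

In particular, the explicit polynomial of Example 1 has the worst possible exponential rate for $n=1$.

## 7. A Note on the Monomial Basis

On the unit circle, (10) is replaced by Boyd's inequality [3]:
$$\|f\|_\Omega\|q\|_\Omega\le e^{2GN/\pi}\|fq\|_\Omega\qquad(N=\deg fq).$$

**Corollary 3.** *In setting (C), every scalar polynomial $0\ne p\in\Pi_k$ satisfies*
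$$\Delta(p)\ge\frac{e^{-4Gk/\pi}}{4k^3(k+1)}.$$
*For even $k$ there is a real $p$ of degree $k$ with*
$$\Delta(p)\le\prod_{0<j<k/4}\tan^4\frac{\pi j}k=\big(e^{4G/\pi}+o(1)\big)^{-k}.$$

*Proof.* The first bound follows from Theorem 3 and Boyd's inequality. For the second, repeat the proof of Theorem 1 with the $k$th roots of unity as nodes. The matrix $Q$ is then unitary. Take $x_a=1$ and $x_b=-1$, and let $S$ and $S'$ index the nodes with positive and negative real part. Then $p_\sigma$ is real and $\Gamma(\sigma)=\prod_{0<j<k/4}\cot^4(\pi j/k)$. The asymptotic formula follows from $\int_0^{\pi/4}\log\cot t\,dt=G$. ∎

A Cayley transform carries the first bound over to a real basis and real ansatz vectors. This shows that Theorem 2 is sharp.

**Theorem 6 (Optimal Constant).** *Let $\varepsilon_k=\sup_\Phi\inf_p\Delta(p)$, where $\Phi$ runs over all orthonormal bases on $\mathbb R$ and $p$ over all real scalar polynomials of degree $k$. Then*
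$$\lim_{k\to\infty}\varepsilon_k^{1/k}=e^{-4G/\pi}.$$

*Proof.* In view of Theorem 2, it suffices to find for each $k$ a basis in which every such $p$ satisfies
$$\Delta(p)\ge\frac{e^{-4Gk/\pi}}{8k^3(k+1)}.$$

Let $x(z)=i(1+z)/(1-z)$. For $g$ regarded as an element of $\Pi_d$, put $g^\#(z)=(1-z)^dg(x(z))$. We use $d=k$ for $p$ and $w$, and $d=k-1$ for $v$ and $\phi_0,\dots,\phi_{k-1}$.

Place masses proportional to $|1-\zeta|^{2k-2}$ at the $k$ real points $x(\zeta)$ with $\zeta^k=-1$. Let $\phi_0,\dots,\phi_{k-1}$ be the orthonormal polynomials of this discrete probability measure. By Favard's theorem, continuing their recurrence extends them to an orthonormal basis in the sense of Section 2.

For real $g,h\in\Pi_{k-1}$, the inner product of $g$ and $h$ is a fixed multiple of $\sum_\zeta g^\#(\zeta)\overline{h^\#(\zeta)}$. This sum is $k$ times the inner product of $g^\#$ and $h^\#$ on the unit circle. Hence
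$$\Phi_k^\#(z)=Z\,[z^{k-1}\,\cdots\,z\;\;1]^T,$$
where $Z$ is a multiple of a unitary matrix.

Apply Theorem 3 in setting (C) to $p^\#$. This gives a pencil $\mathcal L^\#(\lambda)=X^\#\lambda+Y^\#$ that satisfies the first bound of Corollary 3 and whose ansatz polynomial has all its roots on the unit circle. Up to a constant factor, that ansatz polynomial is therefore $v^\#$ for a real $v$. Let $\mathcal L_v(\lambda)=X\lambda+Y\in\mathbb{DM}(p)$, and scale $\mathcal L^\#$ so that it belongs to $v^\#$. Substituting
$$x(z)-x(z')=\frac{2i(z-z')}{(1-z)(1-z')}$$
in (1) yields
$$Z^TXZ=\frac{X^\#+Y^\#}{2i},\qquad Z^TYZ=\frac{Y^\#-X^\#}{2}.$$
The invertible linear map from $(X^\#,Y^\#)$ to these right-hand sides preserves singularity of pencils. It has norm at most $1$, and its inverse has norm at most $2$. Thus $\delta(\mathcal L_v)\ge\delta(\mathcal L^\#)/2$, as required. ∎

## 8. Conclusion

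The genericity of linearizations in $\mathbb{DM}(P)$ can be made quantitative only with a loss that is exponential in the degree. No orthonormal basis on the real line avoids this loss, and the smallest possible base of the exponential is $e^{4G/\pi}$. For Jacobi bases and matrix polynomials of fixed size $n$ with $\rho(P)$ not exponentially small, the worst-case base is $\kappa_n$. Ansatz vectors built from weighted Fekete points achieve this rate, while the anchor pencil loses only a polynomial factor.

These are worst-case statements. The extremal polynomials have multiple or clustered eigenvalues, and we make no claim about typical polynomials or about block-symmetric linearizations outside $\mathbb{DM}(P)$. For $n\ge2$ the polynomials of Theorem 4 are in general not symmetric. We leave open whether symmetric polynomials attain the rate $\kappa_n$.
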